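\documentclass{article}
\usepackage[margin=1.25in,top=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{imptheorem}[theorem]{Imported Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\Est}{\operatorname{Est}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\argmax}{\operatornamewithlimits{argmax}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Near-optimal quantum query bounds for Wasserstein barycenters and the Wasserstein $k$-means step in fixed dimension}
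\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the data points of $k$-means are probability distributions, each iteration of Lloyd's algorithm computes $k$ Wasserstein barycenters.
Chen et al.\ [arXiv:2504.20982] accelerated one Euclidean iteration by uniform sampling and quantum mean estimation, and asked for quantum algorithms that cluster distributions.
We determine the query complexity of one such iteration, up to logarithmic factors, for the squared $2$-Wasserstein cost, distributions on $[0,1]^d$ with $d\ge2$ fixed, and additive error $\eps$ in the cost.
A query returns the description of one distribution, and computation between queries is not counted.
The quantum complexity is $\tilde\Theta(k\,\eps^{-\max\{1,\,2d/(d+3)\}})$ and the classical complexity is $\tilde\Theta(k\,\eps^{-2})$.
The speedup in $\eps$ is therefore quadratic for $d=2,3$, remains polynomial in every fixed dimension, and fades as $d$ grows.
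The algorithm assumes nothing about cluster sizes, numbers of atoms, or regularity and uniqueness of barycenters.
It extends to the cost $W_p^p$ for every $p\ge1$, although we prove optimality only for $p=2$.
\end{abstract}

\section{Introduction}

Images, shapes and histograms are naturally viewed as probability distributions.
Given distributions $\mu_1,\dots,\mu_n$ on $[0,1]^d$, the Wasserstein $k$-means problem asks for distributions $c_1,\dots,c_k$ that minimize
\begin{equation}\label{eq:cost}
\mathcal L(c_1,\dots,c_k)=\frac1n\sum_{i\in[n]}\min_{j\in[k]}W_p^p(\mu_i,c_j),
\qquad
W_p^p(\mu,\nu)=\min_{X\sim\mu,\;Y\sim\nu}\EE\|X-Y\|^p,
\end{equation}
with $p=2$.
The standard heuristic is Lloyd's method with cluster means replaced by Wasserstein barycenters \cite{AC11,YWWL17}.
One iteration is shown in Algorithm~\ref{alg:lloyd}.

\begin{alg}[Wasserstein $k$-means (one iteration)]\label{alg:lloyd}
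\emph{Input:} data $\mu_1,\dots,\mu_n$ and initial centers $c_1^0,\dots,c_k^0$.
\begin{enumerate}
\item Set $j(i)=\argmin_j W_p(\mu_i,c_j^0)$, breaking ties by a fixed rule, and $C_j^0=\{i:j(i)=j\}$.
\item For each $j$, output a minimizer $c_j$ of $\sum_{i\in C_j^0}W_p^p(\mu_i,\cdot)$.
\end{enumerate}
\end{alg}

This reads all $n$ distributions.
We ask how many queries are needed to perform the step approximately.
Put
\begin{equation}\label{eq:F}
F(\nu_1,\dots,\nu_k)=\frac1n\sum_{i\in[n]}W_p^p(\mu_i,\nu_{j(i)}),\qquad \phi=\min F .
\end{equation}
An \emph{$\eps$-step} is a tuple $\widehat c$ of distributions with $F(\widehat c)\le\phi+\eps$.
It satisfies $\mathcal L(\widehat c)\le\phi+\eps\le\mathcal L(c^0)+\eps$.
For $k=1$ it is an $\eps$-approximate barycenter with unrestricted support.

\subsection{Prior Work}

Quantum versions of a Euclidean Lloyd step were introduced in \cite{KLLP19} and improved in \cite{CDLT25}.
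Our starting point is the work of Chen et al.\ \cite{Chen25}, whose algorithms use only uniform samples or uniform superpositions.
If the data and centers are point masses, then $F(\widehat c)-\phi=\frac1n\sum_j|C_j^0|\|c_j-\widehat c_j\|^2$, which is the error in their main classical theorem.
In our normalization, for balanced clusters and fixed $k,d,\phi$, they use $O(1/\eps)$ samples or $\tilde O(1/\sqrt\eps)$ quantum queries.
They list quantum clustering of probability distributions as an open direction.
Quantum coresets for Euclidean clustering are constructed in \cite{XCLJ23}.

Classically, $\tilde O(1/\eps^2)$ uniform samples give an $\eps$-approximate barycenter in fixed dimension, by stochastic mirror descent on a grid \cite{NJLS09,Dvi22}.
Coresets for barycenters with bounded support \cite{ISZ21,BCJ22} also have size quadratic in $1/\eps$, with relative error, and they require a pass over the data.
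Faster statistical rates are known when the transport maps are regular \cite{LPRS23}.
Without such assumptions barycenters need not be unique, which obstructs estimation \cite{HEH24}.

We know of no earlier quantum speedup for barycenters in this query model, and the general methods of \cite{SZ23} do not supply one.
Those methods minimize a stochastic convex function in $D$ variables with $\tilde O(D^{3/2}/\eps)$ or $\tilde O(D^{5/8}/\eps^{3/2})$ queries.
A grid for the barycenter has $D\approx\eps^{-d/2}$ points.
Both bounds then exceed $\eps^{-2}$ already in the plane, even with Lipschitz constant and diameter set to one.

Several ingredients below are borrowed.
We use the multivariate mean estimator of \cite{CHJ22} and remove its bias by multilevel Monte Carlo, as in \cite{SZ23}.
Our optimization method extends variance-reduced mirror-prox with an averaged snapshot \cite{AM22} to a hierarchy of snapshots, in the spirit of nested variance reduction \cite{ZXG18} and optimistic mirror descent \cite{RS13}.
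The lower bounds use the adversary method \cite{Amb02}, dimension counting \cite{FGGS99}, and the near-orthogonality of ridge functions \cite{Can99}.
The number $2d/(d+3)$ also arises in the approximation of zonoids by zonotopes \cite{BLM89,Mat96}.

\subsection{Outline and Contributions}

\paragraph{1. Quantum Algorithm:}
For fixed $d$ and $p\ge1$, Algorithm~\ref{alg:quantum} finds an $\eps$-step for data on $[0,1]^d$ with
\begin{equation}\label{eq:upper}
\tilde O\Big(k\,\eps^{-\max\{1,\;2d/(d+1+s)\}}\Big)\text{ QRAM queries},\qquad s=\min\{p,2\}
\end{equation}
(Theorem~\ref{thm:upper}).
The bound does not depend on $n$, on the numbers of atoms, or on the cluster sizes.

\paragraph{2. Lower Bounds:}
For $p=2$ and every fixed $d\ge2$, the bound \eqref{eq:upper} is optimal in $k$ and $\eps$ simultaneously, up to logarithms.
Classical algorithms need $\Omega(k/\eps^2)$ queries (Theorem~\ref{thm:lower}).

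\paragraph{3. Complexity Comparison:}
Table~\ref{tab} collects the resulting complexities.
These are query bounds, as in \cite{Chen25}.
We do not claim a speedup in gate count.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & $d=2,3$ & $d\ge4$\\
\midrule
Classical & $\tilde\Theta(k/\eps^2)$ & $\tilde\Theta(k/\eps^2)$\\
Quantum & $\tilde\Theta(k/\eps)$ & $\tilde\Theta(k/\eps^{2d/(d+3)})$\\
\bottomrule
\end{tabular}
\caption{Query complexity of an $\eps$-step for $W_2^2$ on $[0,1]^d$, with $d$ fixed, in the worst case over data sets of all sizes. The classical upper bound is standard (Remark~\ref{rem:classical}).}
\label{tab}
\end{table}

\subsection{Ties and kinks in the barycenter problem}

A Euclidean center is a mean, and an error $\delta$ in that mean costs only $\delta^2$.
A Wasserstein center can jump between tied configurations, and then small errors cost linearly.

\begin{example}\label{ex:tie}
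Let $d\ge2$, $p=2$ and $\mu_v=\frac12(\delta_v+\delta_{-v})$.
Every $\nu$ satisfies
\[
W_2^2(\mu_v,\nu)\ge\|v\|^2+\int\big(\|y\|^2-2|\ip vy|\big)\,d\nu(y),
\]
with equality if $\nu$ is symmetric about the origin.
For $x\in\{\pm1\}^m$ with average $g$, form a cluster from $m$ copies of $\mu_{e_1}$, $m$ copies of $\mu_{e_2}$, and the $m$ measures $\mu_{(e_1+x_ae_2)/2}$.
The average of $|\ip vy|$ over the cluster is
\[
\tfrac12\max\{|y_1|,|y_2|\}+\tfrac{2\pm g}{6}\min\{|y_1|,|y_2|\}\qquad\text{on }\{\pm y_1y_2\ge0\}.
\]
The averaged integrand therefore has minimum $-\frac14-(2\pm g)^2/36$ on this region.
The two minima differ by $2|g|/9$, and a symmetric pair of points attains the smaller one.
Hence a center with excess cost below $|g|/9$ puts more than half of its mass on $\{g\,y_1y_2>0\}$, and so reveals the sign of $g$.
\end{example}

The following heuristic explains the exponent for $p=2$ and $d>3$; no proof relies on it.
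A gradient of $W_2^2(\mu,\cdot)$ is a Kantorovich potential, which is a quadratic minus a convex Lipschitz function.
At worst such a function has a kink along a hypersurface.
On a grid of mesh $r$ it then deviates from its interpolant by about $r$, on about $r^{1-d}$ cells.
Quantum mean estimation recovers the mean interpolant with about $r^{(3-d)/2}/\eps$ queries.
If the kinks are spread out, the remainder has variance $r^3$ at each point, and $r^3/\eps^2$ classical samples handle it.
The two costs agree when $r=\eps^{2/(d+3)}$.

This is the price of one gradient, whereas our nonsmooth objective needs polynomially many.
The main task of the algorithm is to pay that price essentially once.
The lower bound must hide independent bits in the kinks so that every approximate barycenter reveals many of them.

\subsection{Notation and conventions}

The dimension $d$ and the power $p$ are fixed, and $s=\min\{p,2\}$.
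Constants $c,C>0$ may depend on $d$ and $p$ and may change from line to line.
The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide such constants and powers of $\log(k/\eps)$.
We write $\nu(f)=\int f\,d\nu$, and $\avg$ denotes an unweighted average.

For a mesh $h\in\{1,\frac12,\frac14,\dots\}$ let $G_h=h\Z^d\cap[0,1]^d$.
\emph{Unbiased rounding} moves each coordinate of $y$ independently to one of the two nearest multiples of $h$, preserving its mean.
We write $I_hf(y)$ for the expectation of $f$ at the rounded point, so $I_h$ is multilinear interpolation.
The rounded version of a measure $\nu$ is $I_h^*\nu$.

\section{Quantum algorithm}

\subsection{Computational model}

We use the access model of \cite{Chen25}, with a distribution in place of a vector.

\begin{assumption}[Query access]\label{asm}
Each $\mu_i$ is finitely supported.
A QRAM query applies $|i\rangle|w\rangle\mapsto|i\rangle|w\oplus\mu_i\rangle$, where $\mu_i$ stands for the list of atoms and weights.
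A classical query returns that list for one index $i$.
The initial centers are known to the algorithm.
Operations that do not access the data are exact and are not counted.
\end{assumption}

In particular, any function of $\mu_i$ and of classically stored information can be evaluated in superposition over $i$ with two queries.
The label $j(i)$ is one such function.

\subsection{Core primitives}

The only quantum subroutine is mean estimation in the maximum norm.

\begin{imptheorem}[{\cite[Theorem 3.4]{CHJ22}}]\label{imp:chj}
Let $X\in\R^D$ be a random vector on a finite probability space, with covariance $\Sigma$.
Suppose we are given a unitary preparing the underlying distribution and a unitary evaluating $X$.
For $q\ge1$ and $\delta\in(0,\frac12)$, a quantum algorithm uses these unitaries and their inverses $q\cdot\operatorname{polylog}(qD/\delta)$ times and, with probability at least $1-\delta$, returns $\widetilde m$ with
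\[
\|\widetilde m-\EE X\|_\infty\le\sqrt{\operatorname{tr}\Sigma}\,/q .
\]
It does not need to know $\Sigma$.
\end{imptheorem}

We apply it to Kantorovich potentials.
Let $0<\eps\le\frac12$.
Let $h_0$ be the largest mesh that is at most $\eps$, and let $r\ge h_0$ be the largest mesh that is at most $\eps^{2/(d+1+s)}$.
Put
\[
\mathcal Y=G_{h_0},\qquad I=I_r,\qquad J=1+\log_2(1/r).
\]
There is a constant $C_0\ge1$ such that, for each $x$ in the cube, the function $u(y)=\|y-x\|^p$ is $C_0$-Lipschitz on the cube and satisfies
\begin{equation}\label{eq:semi}
\EE\,u(y+Z)\le u(y)+C_0h^s\qquad\text{whenever }\EE Z=0\text{ and }\|Z\|_\infty\le h,
\end{equation}
provided $y$ and $y+Z$ lie in the domain of $u$.
For $p>1$ this holds because the gradient is $(s-1)$-H\"older, and for $p=1$ it follows from the Lipschitz bound.

Optimal centers may be taken in the cube, since projection onto it does not increase costs.
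By \eqref{eq:semi}, rounding them gives a tuple $\nu^\circ$ of distributions on $\mathcal Y$ with
\begin{equation}\label{eq:round}
F(\nu^\circ)\le\phi+C_0\eps .
\end{equation}

Let $\mathcal U$ be the set of $C_0$-Lipschitz functions $u:\mathcal Y\to\R$ that satisfy \eqref{eq:semi} and $u(0)=0$.
It is convex and compact and contains $0$.
Its members are bounded by $C_1=C_0\sqrt d$.
The Lipschitz bound and \eqref{eq:semi} are preserved by adding constants and taking pointwise minima.
Kantorovich duality therefore gives, for $\nu$ supported on $\mathcal Y$,
\begin{equation}\label{eq:dual}
W_p^p(\mu,\nu)=\max_{u\in\mathcal U}\ \nu(u)+\mu(u^c),\qquad u^c(x)=\min_{y\in\mathcal Y}\big(\|x-y\|^p-u(y)\big).
\end{equation}
The expression being maximized is concave in $u$.

For $u:\mathcal Y\to\R$, let $Au$ be the vector that lists the values of $u$ on $G_1$ and the values of $u-I_{2h}u$ on $G_h$ for $h=\frac12,\dots,r$.
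Since $Iu=I_1u+\sum_hI_h(u-I_{2h}u)$, there is a linear map $B$ with
\begin{equation}\label{eq:B}
Iu=BAu,\qquad \|Bv\|_\infty\le J\|v\|_\infty .
\end{equation}

\begin{lemma}[Potentials]\label{lem:pot}
Every $u\in\mathcal U$ satisfies
\begin{enumerate}
\item[(i)] $\|Au\|_2^2\le\sigma^2:=CJ\max\{1,r^{1+s-d}\}$;
\item[(ii)] $(u-Iu)^2\le C_1r\,(u-Iu+2C_0r^s)$ pointwise.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Consider the second differences of $u$ along one axis-parallel line of $G_h$.
There are at most $1/h$ of them.
Each is at most $2C_0h^s$ by \eqref{eq:semi}, and their sum telescopes to at most $2C_0h$ in absolute value.
So their absolute values sum to at most $Ch^{s-1}$.
Each has absolute value at most $2C_0h$, so their squares sum to at most $Ch^s$.
Summing over all lines gives $Ch^{1+s-d}$.

On $G_h$ we have $I_{2h}=P_1\cdots P_d$, where $P_a$ interpolates in coordinate $a$ and has $\ell_2$ operator norm at most $2$.
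Each nonzero entry of $u-P_au$ is minus one half of a second difference.
The identity $u-I_{2h}u=\sum_aP_1\cdots P_{a-1}(u-P_au)$ now gives $\|u-I_{2h}u\|_{\ell_2(G_h)}^2\le Ch^{1+s-d}$.
Sum over the meshes and add the bounded contribution of $G_1$.

(ii) The Lipschitz bound gives $|u-Iu|\le C_1r$.
By \eqref{eq:semi}, $u-Iu\ge-C_0r^s$, so $|u-Iu|\le u-Iu+2C_0r^s$.
Multiply the two bounds.
\end{proof}

\subsection{Algorithm and main result}

We treat all clusters together.
A primal point $\xi=(\xi_j)_{j\in[k]}$ is a tuple of distributions on $\mathcal Y$.
For a tuple of functions $g=(g_j)$ write $\ip g\xi=\sum_j\xi_j(g_j)$, and let $\KL(\xi\|\alpha)=\sum_j\KL(\xi_j\|\alpha_j)$.
The operators $I$ and $I^*$ act on each block.
For a family of functions $u=(u_i)_{i\in[n]}$ put
\[
\bar u_j=\frac1n\sum_{i\in C_j^0}u_i,\qquad
\|u\|_A^2=\frac1n\sum_{i}\|Au_i\|_2^2,\qquad
S(\nu,u)=\ip{\bar u}{\nu}+\frac1n\sum_i\mu_i(u_i^c).
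\]
By \eqref{eq:dual}, $F(\nu)=\max_{u\in\mathcal U^n}S(\nu,u)$.
Set
\begin{equation}\label{eq:param}
\lambda=2C_1\max\{1,r^{(1+s-d)/2}\},\qquad
\beta=\frac{100kJ^2}{\lambda},\qquad
\kappa=\frac{2C_1r}{\lambda}\le1 ,
\end{equation}
and let $T=2^L$ be the least power of two with
\begin{equation}\label{eq:T}
\eps T\ge(L+1)\big(\beta\sigma^2+\lambda k\ln|\mathcal Y|\big).
\end{equation}
Since $\sigma^2\le CJ\lambda^2$ and $r^{(d+1+s)/2}\asymp\eps$, we have $T=\tilde O(k\lambda/\eps)=\tilde O(k\max\{1/\eps,r^{-d}\})$.
This is the quantity in \eqref{eq:upper}.

The algorithm runs for times $t=0,\dots,T-1$.
It produces primal points $\xi_t,\xi_t^+,\nu_t$ and dual points $u_t\in\mathcal U^n$.
For each level $\ell=0,\dots,L$, divide time into consecutive epochs of length $2^\ell$.
The \emph{anchors} $a_{\ell,t}$ and $\alpha_{\ell,t}$ are the averages of the points $u$ and $\xi^+$, respectively, over the level-$\ell$ epoch preceding the one that contains $t$.
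In the first epoch, $a_{\ell,t}=0$ and every block of $\alpha_{\ell,t}$ is uniform.
Thus $a_{L,t}=0$ and $a_{0,t}=u_{t-1}$, where $u_{-1}=0$.
Both updates are pulled toward all the anchors at once:
\begin{align}
\Xi_t(g)&=\argmin_\xi\ \ip g\xi+\lambda\sum_{\ell=0}^L2^{-\ell}\KL(\xi\|\alpha_{\ell,t}),\label{eq:primal}\\
u_{t,i}&=\argmax_{u\in\mathcal U}\ \nu_{t,j(i)}(u)+\mu_i(u^c)-\frac\beta2\sum_{\ell=0}^L2^{-\ell}\|A(u-a_{\ell,t,i})\|_2^2 .\label{eq:dualstep}
\end{align}
Ties in \eqref{eq:dualstep} are broken by a fixed rule.

The families $u_t$ are never stored.
By induction, $u_{t,i}$ is a function of $\mu_i$ and the classical record $\nu_0,\dots,\nu_t$, so it can be recomputed with two queries.
The subroutine $\Est(w,q)$ of Section~\ref{sec:sub} estimates $I\bar w$ with $\tilde O(q)$ expected queries.

\begin{alg}[Quantum Wasserstein $k$-means (one iteration)]\label{alg:quantum}
For $t=0,\dots,T-1$:
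\begin{enumerate}
\item For each $\ell<L$, set $m_{\ell,t}=\Est(a_{\ell,t}-a_{\ell+1,t},2^\ell)$ if $2^\ell$ divides $t$, and $m_{\ell,t}=m_{\ell,t-1}$ otherwise.
Let $m_t=\sum_{\ell<L}m_{\ell,t}$.
\item Set $\xi_t=\Xi_t(m_t)$ and record $\nu_t=(1-\kappa)\xi_t+\kappa I^*\xi_t$.
This defines $u_t$ through \eqref{eq:dualstep}.
\item Draw $i\in[n]$ uniformly and query $\mu_i$.
Let $v_t$ equal $u_{t,i}-Iu_{t-1,i}$ in block $j(i)$ and zero in the other blocks.
\item Set $\xi_t^+=\Xi_t(m_t+v_t)$.
\end{enumerate}
\emph{Output:} $\widehat c=\frac1T\sum_t\nu_t$.
\end{alg}

\begin{theorem}\label{thm:upper}
Fix $d\ge1$ and $p\ge1$.
Let the data be supported in $[0,1]^d$ and accessed as in Assumption~\ref{asm}.
Then Algorithm~\ref{alg:quantum} satisfies $\EE F(\widehat c)\le\phi+C\eps$, and its expected number of QRAM queries is
\[
\tilde O\big(k\,\eps^{-\max\{1,\;2d/(d+1+s)\}}\big),\qquad s=\min\{p,2\}.
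\]
Consequently, an $\eps$-step can be found with probability $2/3$ within a worst-case query bound of the same order.
\end{theorem}

\begin{remark}
To reach failure probability $\delta$, repeat $O(\log(1/\delta))$ times and keep the best output.
Each value $F(\widehat c)$ is a mean of bounded scalars, so Imported Theorem~\ref{imp:chj} estimates it to accuracy $\eps$ with $\eps^{-1}\operatorname{polylog}(1/(\eps\delta))$ queries.
\end{remark}

\begin{remark}\label{rem:classical}
For the classical upper bound, draw $b$ uniform samples, of which $b_j$ fall in cluster $j$.
By \eqref{eq:dual} the stochastic subgradients are bounded.
Entropic stochastic mirror descent \cite{NJLS09} on cluster $j$ thus has expected excess $O(\sqrt{\ln|\mathcal Y|/(b_j+1)})$ over the best center on $\mathcal Y$.
With $\pi_j=|C_j^0|/n$ we have $\sum_j\pi_j\EE(b_j+1)^{-1/2}\le\sum_j\sqrt{\pi_j/b}\le\sqrt{k/b}$.
So $b=\tilde O(k/\eps^2)$ suffices.
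\end{remark}

\subsection{Subroutine of the algorithm}\label{sec:sub}

Put $\eta=\eps/(kT)$.

\begin{lemma}[Nearly unbiased estimation]\label{lem:est}
Let $w=(w_i)$, where each $w_i$ is a difference of two members of $\mathcal U$ and is a known function of $\mu_i$.
For $1\le q\le T$ there is a procedure $\Est(w,q)$ with $\tilde O(q)$ expected queries whose error $e=\Est(w,q)-I\bar w$ satisfies
\[
\|\EE e\|_\infty\le\eta,\qquad \EE\|e\|_\infty^2\le16J^2\|w\|_A^2/q^2+\eta .
\]
\end{lemma}

\begin{proof}
For uniform $i$, let $X$ equal $Aw_i$ in block $j(i)$ and zero elsewhere.
Its dimension is at most $kJ|\mathcal Y|$, its entries lie in $[-C,C]$, and $\operatorname{tr}\Sigma\le\|w\|_A^2$.
Let $\widetilde m_a$ denote the result of Imported Theorem~\ref{imp:chj} with parameters $2^aq$ and $\delta$, clipped entrywise to $[-C,C]$.

Choose $a\in\{1,\dots,N\}$ with probability $2^{-a}$ and form
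\[
\widehat m=\widetilde m_0+2^a(\widetilde m_a-\widetilde m_{a-1})
\]
from three independent runs.
With the remaining probability put $\widehat m=\widetilde m_0$.
The expected cost is $\tilde O(Nq)$.
Also $\EE\widehat m=\EE\widetilde m_N$, so the bias is at most $2^{-N}\|w\|_A+C\delta$.
If all runs succeed, then $\|\widehat m-\EE X\|_\infty\le4\|w\|_A/q$.
Otherwise, which has probability at most $3\delta$, the error is at most $C2^N$.

Apply $B$ to each block of $\widehat m$ and return the result.
By \eqref{eq:B}, both claims hold for suitable $N$ and $\log(1/\delta)$ of order $\log(k/\eps)$.
\end{proof}

\subsection{Proof of main quantum bound}

Throughout, let
\[
D_{\ell,t}=\|u_t-a_{\ell,t}\|_A^2,\qquad D_t=\sum_{\ell=0}^L2^{-\ell}D_{\ell,t}.
\]
The dual update produces a negative multiple of $D_t$, which will pay for the estimation errors at all time scales.

We use the following observation twice.
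Let $f\ge0$ be convex, let $x_t$ be a sequence, and let $x_{\ell,t}$ be its level-$\ell$ anchors, with first anchor $x_{\rm init}$.
By Jensen's inequality, the average of $f(x_t)$ over an epoch is at least the value of $f$ at the next anchor.
Summing over epochs gives
\begin{equation}\label{eq:tele}
2^{-\ell}\sum_t\big(f(x_{\ell,t})-f(x_t)\big)\le f(x_{\rm init}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Level $\ell$ calls $\Est$ exactly $T2^{-\ell}$ times, at expected cost $\tilde O(2^\ell)$ each.
Step 3 uses $T$ further queries.
The expected total is $\tilde O(T)$, as claimed.

\paragraph{Bound for the dual update:}
The objective in \eqref{eq:dualstep} is a concave function minus a quadratic.
Optimality of $u_t$ therefore gives, for every $u\in\mathcal U^n$,
\[
S(\nu_t,u)-S(\nu_t,u_t)\le\frac\beta2\sum_\ell2^{-\ell}\Big(\|u-a_{\ell,t}\|_A^2-\|u-u_t\|_A^2-D_{\ell,t}\Big).
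\]
Sum over $t$, and use \eqref{eq:tele} and Lemma~\ref{lem:pot}(i).
The result holds for every run and every $u$, so we may take $u$ to maximize $S(\widehat c,\cdot)$.
Since $S$ is affine in $\nu$, we then have $\sum_tS(\nu_t,u)=TF(\widehat c)$.
Moreover, $S(\nu_t,u_t)\le F(\nu^\circ)+\ip{\bar u_t}{\nu_t-\nu^\circ}$.
Hence
\begin{equation}\label{eq:dualbd}
T\big(F(\widehat c)-F(\nu^\circ)\big)\le\sum_t\ip{\bar u_t}{\nu_t-\nu^\circ}+\frac\beta2(L+1)\sigma^2-\frac\beta2\sum_tD_t .
\end{equation}

\paragraph{Bound for the primal update:}
Let $\Phi_g$ be the objective in \eqref{eq:primal} and let $\Lambda=\lambda\sum_\ell2^{-\ell}\ge\lambda$.
Each block of $\Xi_t(g)$ is a Gibbs distribution, so
\begin{align*}
\Phi_{m_t+v_t}(\nu^\circ)&=\Phi_{m_t+v_t}(\xi_t^+)+\Lambda\KL(\nu^\circ\|\xi_t^+),\\
\Phi_{m_t+v_t}(\xi_t^+)&=\Phi_{m_t}(\xi_t)-\Lambda\sum_j\ln\xi_{t,j}\big(e^{-v_{t,j}/\Lambda}\big).
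\end{align*}
We have $|v_t|\le2C_1\le\Lambda$, and $e^{-x}\le1-x+x^2$ for $|x|\le1$.
The last expression is therefore at least $\Phi_{m_t}(\xi_t)+\ip{v_t}{\xi_t}-\ip{v_t^2}{\xi_t}/\lambda$.
Rearranging,
\begin{equation}\label{eq:primalbd}
\ip{m_t+v_t}{\xi_t-\nu^\circ}\le K_t-\lambda\sum_\ell2^{-\ell}\KL(\xi_t\|\alpha_{\ell,t})+\frac{\ip{v_t^2}{\xi_t}}{\lambda},
\end{equation}
where $K_t=\lambda\sum_\ell2^{-\ell}\big(\KL(\nu^\circ\|\alpha_{\ell,t})-\KL(\nu^\circ\|\xi_t^+)\big)$.
Relative entropy is convex in its second argument, so \eqref{eq:tele} gives
\begin{equation}\label{eq:K}
\sum_tK_t\le\lambda(L+1)k\ln|\mathcal Y| .
\end{equation}

Let $e_{\ell,t}=m_{\ell,t}-I(\bar a_{\ell,t}-\bar a_{\ell+1,t})$.
Then $m_t=I\bar u_{t-1}+\sum_{\ell<L}e_{\ell,t}$.
Given everything before Step 3, the mean of $v_t$ is $\bar u_t-I\bar u_{t-1}$.
Thus
\begin{equation}\label{eq:split}
\EE\ip{\bar u_t}{\xi_t-\nu^\circ}=\EE\ip{m_t+v_t}{\xi_t-\nu^\circ}+\sum_{\ell<L}\EE\ip{e_{\ell,t}}{\nu^\circ-\xi_t}.
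\end{equation}

\paragraph{Bound for the quantum errors:}
The anchors $a_{\ell,t}$, $a_{\ell+1,t}$ and $\alpha_{\ell,t}$ are constant on each level-$\ell$ epoch, and they are fixed before $e_{\ell,t}$ is drawn.
Lemma~\ref{lem:est} therefore gives $\EE\ip{e_{\ell,t}}{\nu^\circ-\alpha_{\ell,t}}\le2k\eta$.
Pinsker's inequality in each block and Cauchy--Schwarz give
\[
\ip{e_{\ell,t}}{\alpha_{\ell,t}-\xi_t}\le\|e_{\ell,t}\|_\infty\sqrt{2k\KL(\xi_t\|\alpha_{\ell,t})}
\le\lambda2^{-\ell}\KL(\xi_t\|\alpha_{\ell,t})+\frac{k2^\ell}{2\lambda}\|e_{\ell,t}\|_\infty^2 .
\]
Since $\|a_{\ell,t}-a_{\ell+1,t}\|_A^2\le2D_{\ell,t}+2D_{\ell+1,t}$, Lemma~\ref{lem:est} also gives
\[
\EE\|e_{\ell,t}\|_\infty^2\le32J^24^{-\ell}\,\EE(D_{\ell,t}+D_{\ell+1,t})+\eta .
\]
Summing over $\ell$ and using $\eta=\eps/(kT)$, we obtain
\begin{equation}\label{eq:qerr}
\sum_{\ell<L}\EE\ip{e_{\ell,t}}{\nu^\circ-\xi_t}\le\lambda\sum_\ell2^{-\ell}\EE\KL(\xi_t\|\alpha_{\ell,t})+\frac{48kJ^2}{\lambda}\EE D_t+3\eps .
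\end{equation}

\paragraph{Bound for the classical error:}
Write $u_{t,i}-Iu_{t-1,i}=I(u_{t,i}-u_{t-1,i})+(u_{t,i}-Iu_{t,i})$.
By \eqref{eq:B}, Lemma~\ref{lem:pot}(ii) and the choice of $\kappa$,
\begin{equation}\label{eq:cerr}
\frac{\EE\ip{v_t^2}{\xi_t}}{\lambda}\le\frac{2J^2}{\lambda}\EE D_{0,t}+\kappa\,\EE\ip{\bar u_t-I\bar u_t}{\xi_t}+2C_0\kappa r^s .
\end{equation}
The last term is at most $2C_0r^{(d+1+s)/2}\le2C_0\eps$.
The middle term can be large when many potentials have kinks at the same place.
The mixing in Step 2 cancels it exactly, because
\begin{equation}\label{eq:mix}
\ip{\bar u_t}{\nu_t}=\ip{\bar u_t}{\xi_t}-\kappa\ip{\bar u_t-I\bar u_t}{\xi_t}.
\end{equation}

\paragraph{Putting it together:}
Equations \eqref{eq:primalbd} and \eqref{eq:split}--\eqref{eq:mix} give
\[
\EE\ip{\bar u_t}{\nu_t-\nu^\circ}\le\EE K_t+\frac{50kJ^2}{\lambda}\EE D_t+C\eps .
\]
The coefficient of $\EE D_t$ is $\beta/2$, so these terms cancel in \eqref{eq:dualbd}.
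Now \eqref{eq:K}, \eqref{eq:T} and \eqref{eq:round} yield $\EE F(\widehat c)\le\phi+C\eps$.
For the last claim, decrease $\eps$ by a constant factor and apply Markov's inequality to $F(\widehat c)-\phi\ge0$ and to the number of queries.
\end{proof}

\section{Lower bounds}

\subsection{Main results}

In this section $p=2$.

\begin{theorem}\label{thm:lower}
Fix $d\ge2$.
Let $k\ge1$ and let $\eps$ be smaller than a constant depending on $d$.
Suppose that an algorithm, with access as in Assumption~\ref{asm}, finds an $\eps$-step with probability $2/3$ for all data sets on $[0,1]^d$ and all initial centers.
Then its worst-case number of queries is
\begin{enumerate}
\item[(i)] $\Omega(k/\eps^2)$ if it is classical;
\item[(ii)] $\Omega(k/\eps)$ if it is quantum;
\item[(iii)] $\tilde\Omega(k/\eps^{2d/(d+3)})$ if it is quantum and $d\ge3$.
\end{enumerate}
\end{theorem}

Part (iii) rests on the following construction of a single cluster.
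Call $\nu$ \emph{$\eps$-optimal} for a list of measures if its average squared distance to them is within $\eps$ of the minimum.

\begin{proposition}\label{prop:hard}
Let $d\ge3$ and let $R$ be a sufficiently large multiple of $4$.
There are $m\asymp R^d$, lists $\mathcal D_z$ of $4m$ measures indexed by $z\in\{\pm1\}^m$, a set $\mathcal Z\subseteq\{\pm1\}^m$, and $\eps_R\asymp R^{-(d+3)/2}/\sqrt{\log R}$ with the following properties.
\begin{enumerate}
\item[(a)] Each entry of $\mathcal D_z$ has mean zero, is supported in a fixed ball, and depends on at most one bit of $z$.
\item[(b)] $|\mathcal Z|\ge c\,2^m/\log R$.
\item[(c)] Any one measure is $\eps_R$-optimal for $\mathcal D_z$ for at most $2^m\exp(-cm/\log^{1+d/2}R)$ strings $z\in\mathcal Z$.
\end{enumerate}
\end{proposition}

\subsection{Proofs}

Write $b(\mu)$ for the mean of $\mu$, and $\mu'$ for the translate of $\mu$ with mean zero.
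We will use the identity
\begin{equation}\label{eq:center}
W_2^2(\mu,\nu)=W_2^2(\mu',\nu')+\|b(\mu)-b(\nu)\|^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $k$ lists of equal length, consisting of mean-zero measures in a fixed ball.
Translate the $j$th list by $v_j$, where $v_1,\dots,v_k$ are distinct points of the unit ball, and let $c_j^0=\delta_{v_j}$.
By \eqref{eq:center}, the $j$th list is exactly the cluster $C_j^0$.
A fixed similarity maps everything into $[0,1]^d$.

An $\eps$-step for this instance gives $k$ centers whose average excess on the original lists is at most $C\eps$.
Measures with infinite support are first rounded without bias to mesh $c\eps$.
This preserves their means and changes their costs against centers in the fixed ball by $O(\eps)$.
Outputs may be projected onto that ball, so the conclusion is unchanged.

\paragraph{Part (i):}
Use the clusters of Example~\ref{ex:tie}.
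Choose independent uniform signs $s_1,\dots,s_k$.
Let the bits of cluster $j$ be independent with mean $s_j\gamma$, where $\gamma$ is a large constant multiple of $\eps$.
Take $m$ so large that, with probability $0.99$, all $k$ averages are within $\gamma/2$ of their means.
In that case an $\eps$-step reveals at least $90\%$ of the signs.
The expected fraction of wrong signs is therefore below $0.45$.

On the other hand, changing $s_j$ changes the law of the transcript by relative entropy at most $C\gamma^2$ times the expected number of queries to cluster $j$.
By Pinsker's inequality and Cauchy--Schwarz, an algorithm with $q$ queries gets an expected fraction at least $\frac12-C\gamma\sqrt{q/k}$ of the signs wrong.
Hence $q=\Omega(k/\eps^2)$.

\paragraph{Part (ii):}
Use Example~\ref{ex:tie} with an odd $m\approx c/\eps$, and require the bits of each cluster to sum to $\pm1$.
For small $c$, an $\eps$-step again reveals $90\%$ of the signs.
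Choose such an input $x$ uniformly.
Obtain $x'$ by flipping a uniformly chosen majority bit of a uniformly chosen cluster.
The pair $(x,x')$ is exchangeable, and given $x$ the flipped position $i$ is uniform among $k(m+1)/2$ positions.

Let $\psi_x$ be the state of the algorithm, and let $\Pi_i$ project onto query index $i$.
One query changes $\EE\langle\psi_x|\psi_{x'}\rangle$ by at most
\[
\EE\big(\|\Pi_i\psi_x\|^2+\|\Pi_i\psi_{x'}\|^2\big)\le\frac4{k(m+1)} .
\]
This average overlap starts at $1$.
At the end, the sign of the chosen cluster is wrong with average probability $e\le0.45$.
Since that sign differs between $x$ and $x'$, Cauchy--Schwarz bounds the final average overlap by $2\sqrt{e(1-e)}\le0.995$.
Hence $q=\Omega(km)$.

\paragraph{Part (iii):}
Use the lists $\mathcal D_{z^{(1)}},\dots,\mathcal D_{z^{(k)}}$ with $z\in\mathcal Z^k$.
Take $R$ as large as possible subject to $\eps_R\ge2C\eps$.
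Then $m=\tilde\Omega(\eps^{-2d/(d+3)})$, and an $\eps$-step is $\eps_R$-optimal on at least half of the clusters.
By Proposition~\ref{prop:hard}(c), one output is an $\eps$-step for at most
\[
N=2^k\,2^{km}\exp\big(-ckm/\log^{1+d/2}R\big)
\]
inputs in $\mathcal Z^k$.

By (a), a query is an affine function of the $km$ bits.
After $q\le km$ queries the state $\psi_z$ is a vector-valued polynomial of degree at most $q$.
All final states therefore lie in one subspace of dimension at most $\sum_{a\le q}\binom{km}{a}\le(ekm/q)^q$.
Let $\Pi$ project onto it, and let $\{E_o\}$ be the final measurement.
Since $\langle\psi_z|E_o|\psi_z\rangle\le\operatorname{tr}(\Pi E_o)$, summing the success probabilities over $z$ gives
\[
\tfrac23|\mathcal Z|^k\le N\operatorname{tr}\Pi\le N(ekm/q)^q .
\]
With (b), this implies $q\ln(ekm/q)\ge ckm/\log^{1+d/2}R$.
Hence $q\ge ckm/\log^{2+d/2}R$.
\end{proof}

\subsubsection{Construction of the hard cluster}

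Put $r=1/R$.
Half of the cluster creates many ties at scale $r$.
The other half consists of test measures, whose hidden bits break those ties.

\paragraph{Ties:}
Let $\zeta\sim\pi_0$ have independent coordinates, with $\zeta_1,\zeta_2$ uniform on $4r\Z\cap[-1,1]$ and the others uniform on $[-1,1]$.
Given $\tau:\R^d\to[-1,1]$, draw signs $(a_1,a_2)$ with conditional probabilities $\frac14(1+a_1a_2\tau(\zeta))$.
Let $\varrho_\tau$ be the law of $\zeta+r(a_1e_1+a_2e_2)$.
It has mean zero, satisfies $\varrho_\tau\le2\varrho_0$, and
\begin{equation}\label{eq:Delta}
(\varrho_\tau-\varrho_0)(f)=\int\tau\,\Delta f\,d\pi_0,\qquad
\Delta f(\zeta):=\frac14\sum_{a_1,a_2=\pm1}a_1a_2\,f\big(\zeta+r(a_1e_1+a_2e_2)\big).
\end{equation}
The measure $\varrho_0$ gives mass at most $C\rho^d$ to every ball of radius $\rho\ge r$.

Let $\mu_A$ and $\mu_B$ be the laws of $\zeta+2ra_1e_1$ and $\zeta+2ra_2e_2$.
Neither depends on $\tau$.
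Their supports are at distance at least $\sqrt8\,r$, and each measure is within $W_2$-distance $\sqrt2\,r$ of every $\varrho_\tau$.
Put
\[
E(\nu)=\tfrac12W_2^2(\mu_A,\nu)+\tfrac12W_2^2(\mu_B,\nu)-2r^2 .
\]
The triangle inequality gives
\begin{equation}\label{eq:E}
E(\nu)\ge0,\qquad E(\varrho_\tau)=0,\qquad W_2^2(\nu,\varrho_0)\le4E(\nu)+12r^2 .
\end{equation}

\paragraph{Tests:}
Let
\[
\Theta=\big\{v/\|v\|:\ v\in\Z^d,\ \min_a|v_a|\ge R/2,\ \max_a|v_a|=R\big\},\qquad \mathcal K=\Z\cap[-2dR,2dR].
\]
The set $\Theta$ has order $R^{d-1}$ members, which are $cr$-separated.
All their coordinates have absolute value at least $1/(2\sqrt d)$.
By symmetry under signed permutations, $\avg_\theta\ip\theta y^2=\|y\|^2/d$.
The bits of $z$ are indexed by pairs $\iota=(\theta,b)\in\Theta\times\mathcal K$, so $m\asymp R^d$.

Define $w_b(x)=(1+|x-b|)^{-2}/\sum_{b'\in\mathcal K}(1+|x-b'|)^{-2}$.
The denominator is at most $C$ everywhere and at least $c$ for $|x|\le2dR$.
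Define $\psi_b$ by
\[
\psi_b(0)=\psi_b'(0)=0,\qquad \psi_b''(t)=d\,|\mathcal K|\,w_b(t/r).
\]
This is a smoothed kink at $t=br$.
We have $\avg_b\psi_b(t)=dt^2/2$, and $|\psi_b'|\le C$ on $[-2d,2d]$.

Fix a nonzero real Schwartz function $\omega$ whose Fourier transform $\int\omega(x)e^{-i\xi x}dx$ is supported in $\{1\le|\xi|\le2\}$.
Scale it, independently of $R$, so that $|\omega''(x-b)|\le w_b(x)$ for all $x$ and $b$.
Put
\[
\omega_\iota(y)=r\,\omega\big(\ip\theta y/r-b\big),\qquad
f_\iota(y)=\psi_b(\ip\theta y)+z_\iota\omega_\iota(y),\qquad
G_z=\frac1m\sum_\iota z_\iota\omega_\iota .
\]
Each $f_\iota$ depends only on $t=\ip\theta y$, and its second derivative in $t$ lies between $0$ and $2\psi_b''$.
In particular it is convex.
Moreover,
\begin{equation}\label{eq:avgf}
\avg_\iota f_\iota(y)=\tfrac12\|y\|^2+G_z(y).
\end{equation}

The test measure $\mu_\iota$ is the law of $\nabla f_\iota(Y_0)$ for $Y_0\sim\varrho_0$.
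It is supported in a ball of radius $C$.
Form a list from two copies of each $\mu_\iota$ and $m$ copies each of $\mu_A$ and $\mu_B$.
Let $F_z(\nu)$ be the average squared distance from $\nu$ to this list.
Finally, let $\mathcal D_z$ be the same list with every entry translated to have mean zero.
Then (a) holds.

For $\mathcal D_z$, projecting a center onto a ball containing the data and then translating it to mean zero cannot increase its cost.
It thus suffices to consider mean-zero centers in a fixed ball $\Omega$, which we take to contain the support of every $\varrho_\tau$.
On such centers, by \eqref{eq:center}, the cost for $\mathcal D_z$ differs from $F_z$ by a constant that depends only on $z$.
So we may work with $F_z$.

Write $\nu^\theta$ for the law of $\ip\theta Y$ when $Y\sim\nu$.

\begin{lemma}[Cost of a center]\label{lem:lin}
For every $\nu$,
\[
F_z(\nu)-F_z(\varrho_0)=\tfrac12E(\nu)-(\nu-\varrho_0)(G_z)+N_z(\nu),\qquad
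0\le N_z(\nu)\le d\,\avg_\theta W_2^2(\nu^\theta,\varrho_0^\theta).
\]
\end{lemma}

\begin{proof}
Let $f=f_\iota$ and $B_\iota(y,y_0)=f(y)-f(y_0)-\ip{\nabla f(y_0)}{y-y_0}\ge0$.
Expanding the squares gives
\[
\|y-\nabla f(y_0)\|^2-\|y_0-\nabla f(y_0)\|^2=\big(\|y\|^2-2f(y)\big)-\big(\|y_0\|^2-2f(y_0)\big)+2B_\iota(y,y_0).
\]
Every coupling of $\nu$ with $\mu_\iota$ comes from a coupling $(Y,Y_0)$ of $\nu$ with $\varrho_0$.
Minimizing over such couplings, for $\nu$ and for $\varrho_0$ itself, gives
\[
W_2^2(\mu_\iota,\nu)-W_2^2(\mu_\iota,\varrho_0)=(\nu-\varrho_0)\big(\|y\|^2-2f_\iota\big)+2\min\EE B_\iota(Y,Y_0).
\]
Average over the list and use \eqref{eq:avgf}.
This gives the identity with $N_z=\avg_\iota\min\EE B_\iota$.
For fixed $\theta$, the bound on second derivatives gives $\avg_bB_{\theta,b}(y,y_0)\le d\ip\theta{y-y_0}^2$.
To conclude, use a coupling under which the projections onto $\theta$ are optimally coupled.
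\end{proof}

We also need a Bessel inequality, which is proved in Appendix~\ref{app}.

\begin{lemma}[Near-orthogonality]\label{lem:bessel}
Every finite signed measure $\pi$ on $\Omega$ satisfies
\[
\sum_\iota\pi(\omega_\iota)^2\le Cr^{3-d}\sum_Q|\pi|(Q)^2,
\]
where $Q$ ranges over the half-open cubes of the grid $r\Z^d$.
\end{lemma}

\subsubsection{Proof of Proposition~\ref{prop:hard}}

\begin{proof}
Let $z$ be uniform and put $\gamma=r^{(d+3)/2}$.

\paragraph{Bound for $G_z$:}
At each $y$ we have $\sum_\iota\omega_\iota(y)^2\le Cr^2|\Theta|\le Cr^{3-d}$.
So $G_z(y)$ is subgaussian with variance proxy $C\gamma^2$.
Also $G_z$ is $C$-Lipschitz and bounded by $Cr$.
Apply Hoeffding's inequality on a $\gamma$-net of $\Omega$.
For a suitable $M\asymp\gamma\sqrt{\log R}$, the event
\[
\mathcal E=\{\,|G_z|\le M\text{ on }\Omega\,\}
\]
then has probability at least $1-R^{-10d}$.

\paragraph{Gain from breaking the ties:}
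Let $\mathcal B$ be the ball of radius $1/(8\sqrt d)$ about the origin, so that $\pi_0(\mathcal B)\ge c$.
Put $\tau_z=\mathbf 1_{\mathcal B}\,\Delta G_z/M$.
On $\mathcal E$ we have $|\tau_z|\le1$, and by \eqref{eq:Delta}, $(\varrho_{\tau_z}-\varrho_0)(G_z)$ equals
\[
\Gamma_z:=\frac1M\int_{\mathcal B}(\Delta G_z)^2\,d\pi_0 .
\]
We have $\Delta\omega_\iota(\zeta)=r\,\widetilde\omega_\theta(\ip\theta\zeta/r-b)$, where $\widetilde\omega_\theta$ is obtained from $\omega$ by the Fourier multiplier $-\sin(\theta_1\xi)\sin(\theta_2\xi)$.
This multiplier has absolute value at least $c$ for $1\le|\xi|\le2$.

The Fourier transform of $\widetilde\omega_\theta^2$ is supported in $[-4,4]$.
Poisson summation therefore gives $\sum_{b\in\Z}\widetilde\omega_\theta(x-b)^2=\|\widetilde\omega_\theta\|_2^2\ge c$.
For $\zeta\in\mathcal B$, the terms with $b\notin\mathcal K$ contribute $o(1)$.
Hence $\EE(\Delta G_z(\zeta))^2\ge cr^2|\Theta|/m^2\ge c\gamma^2$, and
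\begin{equation}\label{eq:gain}
\EE\,\Gamma_z\ge c\gamma^2/M .
\end{equation}

\paragraph{Bound for $N_z(\varrho_{\tau_z})$:}
Let $h$ be the indicator of $\{y:\ip\theta y\le t\}$, and put $H_{z,\theta}(t)=\int\tau_z\,\Delta h\,d\pi_0$.
On $\mathcal E$, this is the difference of the distribution functions of $\varrho_{\tau_z}^\theta$ and $\varrho_0^\theta$.
It vanishes outside the interval $\mathcal J=[-1/(4\sqrt d),1/(4\sqrt d)]$.

A sample from $\varrho_0^\theta$ has the form $\theta_d\zeta_d+V$, where $\zeta_d$ is uniform on $[-1,1]$ and independent of $V$.
Here we use $d\ge3$.
Since $|\theta_d|\ge1/(2\sqrt d)$ and $\Pr(V\in\mathcal J)\ge c$, the density of $\varrho_0^\theta$ is at most $C$ everywhere and at least $c$ on $\mathcal J$.
The monotone map from $\varrho_{\tau_z}^\theta$ to $\varrho_0^\theta$ therefore moves $t$ by at most $|H_{z,\theta}(t)|/c$.
As $\varrho_{\tau_z}\le2\varrho_0$, Lemma~\ref{lem:lin} gives, on $\mathcal E$,
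\[
N_z(\varrho_{\tau_z})\le N'_z:=C\avg_\theta\int_{\mathcal J}H_{z,\theta}(t)^2\,dt .
\]
Now $H_{z,\theta}(t)=\pi(G_z)/M$ for the signed measure $\pi(f)=\int_{\mathcal B}\Delta h\,\Delta f\,d\pi_0$, which does not depend on $z$.
The measure $|\pi|$ is at most $\varrho_0$ and is supported in a slab of width $Cr$ normal to $\theta$.
Thus $\sum_Q|\pi|(Q)^2\le Cr^{d+1}$.
By Lemma~\ref{lem:bessel}, $\EE H_{z,\theta}(t)^2\le Cr^4/(m^2M^2)\le Cr^{d+1}$.
Hence
\begin{equation}\label{eq:loss}
\EE N'_z\le Cr^{d+1}=o(\gamma^2/M).
\end{equation}

\paragraph{The set $\mathcal Z$:}
By \eqref{eq:gain} and \eqref{eq:loss}, $\EE(\Gamma_z-N'_z)\ge8\eps_R$ for some $\eps_R\asymp\gamma^2/M$.
Define
\[
\mathcal Z=\mathcal E\cap\{\Gamma_z-N'_z\ge2\eps_R\}.
\]
We always have $\Gamma_z\le Cr^2/M$, so the complement of $\mathcal E$ contributes at most $2\eps_R$ to the expectation.
On $\mathcal E$ we have $\Gamma_z\le M$.
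It follows that $\Pr(\mathcal Z)\ge4\eps_R/M\ge c/\log R$, which is (b).
For $z\in\mathcal Z$, Lemma~\ref{lem:lin} and \eqref{eq:E} give
\begin{equation}\label{eq:opt}
F_z(\varrho_{\tau_z})\le F_z(\varrho_0)-2\eps_R .
\end{equation}

\paragraph{One center serves few strings:}
Fix a mean-zero $\nu$ on $\Omega$, and suppose that it is $\eps_R$-optimal for some $z\in\mathcal Z$.
By \eqref{eq:opt} and Lemma~\ref{lem:lin}, every such $z$ satisfies
\begin{equation}\label{eq:corr}
(\nu-\varrho_0)(G_z)\ge\eps_R+\tfrac12E(\nu).
\end{equation}
The left side is at most $2M$.
So $E(\nu)\le4M\le r^2$, and \eqref{eq:E} gives $W_2^2(\nu,\varrho_0)\le16r^2$.

Fix an optimal coupling $(Y,Y_0)$ of $\nu$ and $\varrho_0$.
Put $K^2=64M/\eps_R\asymp\log R$, and define
\[
\pi(f)=\EE\Big[\big(f(Y)-f(Y_0)\big)\,\mathbf 1\{\|Y-Y_0\|\le Kr\}\Big].
\]
This signed measure does not depend on $z$.
The discarded event has probability at most $16/K^2$.
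Thus \eqref{eq:corr} implies $\pi(G_z)\ge\eps_R-32M/K^2=\eps_R/2$.

Every grid cube satisfies $|\pi|(Q)\le C(Kr)^d$, and $|\pi|$ has total mass at most $2$.
Lemma~\ref{lem:bessel} gives $\sum_\iota\pi(\omega_\iota)^2\le CK^dr^3$.
By Hoeffding's inequality,
\[
\Pr_z\big(\pi(G_z)\ge\eps_R/2\big)\le\exp\Big(-\frac{c\,m^2\eps_R^2}{K^dr^3}\Big)\le\exp\Big(-\frac{c\,m}{\log^{1+d/2}R}\Big).
\]
This proves (c).
\end{proof}

\section{Outlook}

For $W_2^2$ on the unit cube in any fixed dimension $d\ge2$, Theorems~\ref{thm:upper} and~\ref{thm:lower} settle the query complexity of a barycenter and of one Lloyd step, up to logarithms.
Uniform samples and uniform superpositions are enough to attain it.
The quadratic speedup of the Euclidean step persists in dimensions two and three and is lost from dimension four on.

Several questions remain open.
Our algorithm recomputes a sequence of convex programs inside each coherent evaluation, so a speedup in gates would need further ideas.
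Our error is measured against the size of the cube, while the Euclidean bounds of \cite{Chen25} scale with $\phi$.
We have not determined the quantum complexity when $\phi$ is small, nor the sharp exponent for $p\ne2$.
Finally, the guarantee concerns one iteration.
For $k\ge2$ it does not give a global minimizer of \eqref{eq:cost}.

\appendix
\section{Useful facts on ridge functions}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:bessel}]
Fix a Schwartz function $\chi$ on $\R^d$ that is at least $1$ on $\Omega$ and whose Fourier transform is supported in the unit ball.
For real coefficients $x_\iota$, write
\[
g=\sum_\iota x_\iota\omega_\iota=\sum_\theta g_\theta(\ip\theta{\cdot\,}),\qquad g_\theta(t)=r\sum_bx_{\theta,b}\,\omega(t/r-b).
\]
Rapid decay of $\omega$ gives $\int g_\theta(t)^2dt\le Cr^3\sum_bx_{\theta,b}^2$.

The Fourier transform of $\chi\cdot g_\theta(\ip\theta{\cdot\,})$ is supported within distance $1$ of $\{\xi\theta:R\le|\xi|\le2R\}$.
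The directions are $c/R$-separated, so each frequency lies in at most $C$ of these sets.
The integrals of $\chi^2$ over hyperplanes are uniformly bounded.
Plancherel's theorem therefore gives
\[
\|\chi g\|_2^2\le C\sum_\theta\big\|\chi\cdot g_\theta(\ip\theta{\cdot\,})\big\|_2^2\le C\sum_\theta\int g_\theta(t)^2\,dt\le Cr^3\|x\|_2^2 .
\]

All frequencies of $\chi g$ have norm at most $3R$.
So $\chi g=(\chi g)*\varphi_R$, where $\varphi_R(y)=R^d\varphi(Ry)$ and $\varphi$ is a fixed Schwartz function whose Fourier transform equals $1$ on the ball of radius $3$.
By Cauchy--Schwarz, $|\chi g|^2\le C\,|\chi g|^2*|\varphi_R|$.
Also $\sum_Q\sup_{y\in Q}|\varphi_R(y-y')|\le CR^d$ for every $y'$.
Hence
\[
\sum_Q\sup_Q|\chi g|^2\le CR^d\|\chi g\|_2^2\le Cr^{3-d}\|x\|_2^2 .
\]
Since $|g|\le|\chi g|$ on $\Omega$, another application of Cauchy--Schwarz gives
\[
\pi(g)^2\le Cr^{3-d}\|x\|_2^2\sum_Q|\pi|(Q)^2 .
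\]
Taking $x_\iota=\pi(\omega_\iota)$ makes $\pi(g)=\|x\|_2^2$, which proves the lemma.
\end{proof}

\end{document}
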